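\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\dep}{{\sf dep}}
\newcommand{\vbl}{{\sf vbl}}
\newcommand{\cl}{{\sf cl}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}

\title{Local Certificates of Connectivity\\ for Highly Connected Graphs and Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a locally constrained spanning tree problem, connectivity is a global requirement. We show that, in a graph with $k$ edge-disjoint spanning trees, and more generally in a matroid with $k$ disjoint bases, it can be enforced by local constraints. For $k\ge2$ and $0<\eps\le1/2$, we construct a family of sets of size at least $(1-\eps)k$ in which each element belongs to at most $k^{5\alpha/\eps}$ sets of size at most $\alpha k$. Any set that contains a fraction $p$ of every member contains $\lfloor(1-\eps)pk\rfloor$ disjoint bases. This is an analogue of Karger's cut counting bound with no dependence on the size of the instance. As a consequence, if events on at most $s$ variables each, not necessarily monotone, satisfy a Local Lemma condition with some slack, then they can be avoided by a sample of rate $p$ that retains nearly $pk$ disjoint bases, provided that $pk\gg\log(ks)$. For graphs, the sample is found in expected polynomial time. The same counting theorem shows that every weighted matroid of rank $r$, and thus every linear code of dimension $r$ over any field, has a $(1\pm\eps)$-sparsifier of size $O(r\eps^{-2}\log^2(1/\eps))$. This last result is existential. Finally, we give an application to dependency constrained spanning trees.
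\end{abstract}

\section{Introduction}

Let $G$ be a graph and $D$ be a digraph on the edges of $G$. Viana, Camp\^elo, Sau, and Silva~\cite{VCSS} introduced the problem \texttt{G-DCST}, which asks for a spanning tree in which every chosen edge $e$ has between $\ell(e)$ and $u(e)$ chosen in-neighbors in $D$. They showed that it captures conflict, forcing, and degree constraints, and that it is {\sf NP}-complete even when the components of $D$ have three vertices.

The standard tool for satisfying many local constraints is the Lov\'asz Local Lemma. Its hypothesis does not involve the size of the instance, and the constraints may be of any form. However, it does not seem to accommodate connectivity. A random subgraph must meet every cut, and one edge may lie in arbitrarily many minimum cuts. For example, if each edge of an $n$-cycle is replaced by $k$ parallel edges, then each edge lies in $n-1$ of them. A union bound over the cuts gives Karger's sampling theorem~\cite{K99}, which needs a sampling rate of order $(\log n)/k$.

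In this paper, we remove this obstacle. We replace the cuts by another family of edge sets, which certifies nearly the full number of disjoint spanning trees, and which is sparse enough for the Local Lemma. The construction works for all matroids.

\paragraph{Our contribution.}
A \emph{cut} of a matroid is a nonempty complement of a flat. In a graph, this is the set of edges between the parts of a vertex partition. Every cut is a disjoint union of \emph{connected} cuts (cf.\ Section~\ref{sec:defs}). For $k\ge 2$ and $0<\eps\le1/2$, we prove the following:
\begin{enumerate}[(i)]
\item\label{S1} Every loopless matroid of rank $r\ge1$ with at least $kr$ elements has a nonempty flat whose restriction has strength at least $(1-\eps)k$, and in which each element lies in at most $k^{5\alpha/\eps}$ connected cuts of size at most $\alpha k$, for every $\alpha$;
\item\label{S2} Every matroid with $k$ disjoint bases has a family of sets, each of size at least $(1-\eps)k$, that obeys the same counting bound, and such that any set containing a fraction $p$ of each member contains $\lfloor(1-\eps)pk\rfloor$ disjoint bases.
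\end{enumerate}
For fixed $\eps$, the bound $k^{O(\alpha)}$ in~\ref{S1} is best possible. We then prove the following, where $C$ denotes an absolute constant:
\begin{enumerate}[(a)]
\item\label{A1} Suppose that each element of a matroid with $k$ disjoint bases carries an independent random variable, which selects the element with probability $p$. Consider arbitrary bad events on at most $s$ variables each, such that the events involving any one variable have total probability at most $\min\{\eps^2p,1/s\}/24$. If $pk\ge C\eps^{-3}\ln(2ks)$, then some outcome avoids all the events and selects $\lfloor(1-2\eps)pk\rfloor$ disjoint bases. The dependence on $\ln s$ is necessary. One can handle $q$ matroids, or $q$ color classes, simultaneously by replacing $ks$ with $kqs$;
\item\label{A2} Every nonnegatively weighted matroid of rank $r$ can be reweighted on $O(r\eps^{-2}\log^2(1/\eps))$ elements so that all cuts keep their weight up to a factor $1\pm\eps$;
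\item\label{A3} For graphs, the outcome in~\ref{A1} can be found in expected polynomial time, with $\eps^{-4}$ in place of $\eps^{-3}$, provided that the variables can be sampled and the events can be tested efficiently;
\item\label{A4} If $G$ is the union of $k$ edge-disjoint spanning trees and all in- and out-degrees of $D$ are at most $\Delta$, then \texttt{G-DCST} is feasible, and solvable in expected polynomial time, when $\ell=0$ and $u+1\ge C\Delta/k$. Lower bounds $\ell(e)\le\Delta/(Ck)$ are also allowed on the edges of in-degree at least $\Delta/2$.
\end{enumerate}

The family in~\ref{S2} gives a sufficient condition for spanning, and not an equivalent one. Result~\ref{A1} produces a spanning set, rather than a single base. For general matroids, we prove existence only.

\paragraph{Related work.}
We discuss three lines of research.

\paragraph{{\it Counting cuts:}}
A connected graph on $n$ vertices has $n^{O(\alpha)}$ cuts within a factor $\alpha$ of the minimum~\cite{KS}; see~\cite{CX} for recent refinements. Similar bounds, and the resulting sampling theorems, are known for matroids~\cite{K98,Q} and for linear codes~\cite{KPS}. All of them grow with the instance.

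The closest precedent for~\ref{S1} is due to Easo, Severo, and Tassion~\cite{EST}. They proved that, in an infinite graph that percolates uniformly or is uniformly transient, at most $K^t$ minimal cutsets of size $t$ separate a given vertex from infinity, for some constant $K$. We borrow their principle of counting cuts by means of disjoint events, one for each cut. For the Local Lemma we need $K$ close to $1$, and we have neither a transience hypothesis nor, in a matroid, any vertices. Our new ingredients are an extremal choice of a flat and a breadth-first decomposition of a connected matroid.

\paragraph{{\it Spanning trees with side constraints:}}
There is a Local Lemma for uniform spanning trees of complete graphs~\cite{LMS,HV}. For general matroids, pairwise conflicts can be handled topologically~\cite{AB}, and linear constraints by iterated or dependent rounding~\cite{KLS,CVZ}. Upper bounds on all cuts are the subject of the recently announced strong thin tree theorem~\cite{thin}. Each of these results restricts either the graph or the form of the constraints. Result~\ref{A1} restricts only the probabilities of the events and the sets of variables on which they depend.

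\paragraph{{\it Sparsifiers:}}
Graphs have cut sparsifiers with $O(n\eps^{-2}\log n)$ edges~\cite{BK}, and in fact with $O(n\eps^{-2})$ edges~\cite{BSS}. For a matroid of rank $r$ on $m$ elements, Quanrud~\cite{Q}, who calls the cuts \emph{quotients}, obtained size $O(r\eps^{-2}\log m)$. Near-linear sparsifiers for codes were introduced in~\cite{KPS}. We understand that linear size has recently been reached by convex-geometric methods for some further classes, such as binary codes and hypergraph cuts, and we claim no novelty for those. We know of no earlier bound linear in $r$ for all matroids.

\paragraph{{\bf Organization.}}
Section~\ref{sec:defs} contains the definitions. In Section~\ref{sec:count}, we prove~\ref{S1} and~\ref{S2}; in Section~\ref{sec:sample}, \ref{A1} and~\ref{A2}; and in Section~\ref{sec:graphs}, \ref{A3} and~\ref{A4}. Section~\ref{sec:concl} lists some open questions.

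\section{Definitions and notation}\label{sec:defs}

\paragraph{Matroids.}
We follow~\cite{Ox}. Matroids are finite, with rank function $r$ and closure operator $\cl$. Let $M$ be a matroid on $E$. A \emph{cut} is a nonempty set $S$ such that $E\setminus S$ is a flat. Loops lie in no cut, so we assume that the matroids given to us are loopless. We write $M.S=M/(E\setminus S)$, and we let $\rho(S)=r(E)-r(E\setminus S)\ge1$ be its rank. The cut $S$ is \emph{connected} if $M.S$ is a connected matroid. The components of $M.S$ partition $S$ into connected cuts of $M$. For any $W\subseteq E$, the set $S\cap W$ is either empty or a cut of $M|W$.

For $R\subseteq E$, let $\sigma_M(R)$ be the minimum of $|R\cap S|/\rho(S)$ over all cuts $S$. The \emph{strength} of $M$ is $\sigma_M(E)$. By Edmonds' theorem~\cite{Ed}, the maximum number of disjoint bases of $M$ inside $R$ is $\lfloor\sigma_M(R)\rfloor$. Contracting a proper flat does not decrease the strength.

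\paragraph{Graphs.}
Graphs are loopless and may have parallel edges. We write $\partial X$ for the set of edges with exactly one end in $X$. A \emph{bond} is a minimal nonempty set of this form, and every $\partial X$ can be partitioned into bonds in polynomial time. The strength of a graph is the minimum, over the partitions of its vertices into $h\ge2$ parts, of the number of crossing edges divided by $h-1$. For a connected graph, this is the strength of its graphic matroid. A minimizing partition can be found in polynomial time~\cite{Cu}.

\paragraph{Certificates.}
A family $\mathcal S$ of subsets of $E$ is a \emph{$(k',\gamma)$-certificate} for $M$ if:
\begin{enumerate}[(C1)]
\item every $S\in\mathcal S$ has $|S|\ge k'$;
\item $\sum_{S\in\mathcal S,\,S\ni e}\exp(-\gamma|S|)\le1$ for every $e\in E$;
\item for every $R\subseteq E$ and $p\ge0$, if $|R\cap S|\ge p|S|$ for all $S\in\mathcal S$, then $\sigma_M(R)\ge pk'$.
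\end{enumerate}
By (C2), each element lies in at most $\exp(\gamma t)$ members of size at most $t$.

\paragraph{The Local Lemma.}
Let $(X_e)_{e\in E}$ be independent random variables with finite ranges. Let $\mathcal A$ be a finite family of events, where each $A$ is determined by the variables indexed by a nonempty set $\vbl(A)\subseteq E$. We write $A\ni e$ for $e\in\vbl(A)$.

\begin{lemma}[\cite{EL,MT}]\label{lem:lll}
Let $0<\delta\le1/2$, and suppose that $\sum_{A\ni e}\Pr[A]\exp(2\delta|\vbl(A)|)\le\delta$ for every $e\in E$. Then some outcome avoids all events of $\mathcal A$. Moreover, if one starts from a random outcome and repeatedly resamples the variables of an arbitrary event that holds, then the expected number of resamplings is at most $|E|$.
\end{lemma}

This is the asymmetric Local Lemma with weights $x_A=\Pr[A]\exp(2\delta|\vbl(A)|)$. Indeed, the product of $1-x_B$ over the events $B$ sharing a variable with $A$ is at least $(1-\delta)^{|\vbl(A)|}\ge\exp(-2\delta|\vbl(A)|)$, and $\sum_A x_A/(1-x_A)\le2\delta|E|$.

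\paragraph{Definition of the problem.}
Let $D$ be a loopless digraph on $E(G)$, let $\dep(e)$ be the set of in-neighbors of $e$, and let $\ell,u:E(G)\to\mathbb N$. A solution of \texttt{G-DCST}$(G,D,\ell,u)$ is a spanning tree $T$ with $\ell(e)\le|\dep(e)\cap E(T)|\le u(e)$ for all $e\in E(T)$.

\section{Counting cuts locally}\label{sec:count}

The main result of this section is the following. Its first three items give result~\ref{S1}. The fourth is needed only for sparsifiers.

\begin{theorem}\label{thm:count}
Let $M$ be a loopless matroid on $E$, let $k\ge2$ and $0<\eps\le1/2$ be real numbers, and put $a=(\ln k)/(\eps k)$. There is a flat $W$ such that:
\begin{enumerate}[(1)]
\item every cut $S$ of $M|W$ has $|S|\ge(1-\eps)k\,\rho(S)$, where $\rho$ is taken in $M|W$;
\item for every $e\in W$, the sum of $\exp(-5a|S|)$ over the connected cuts $S\ni e$ of $M|W$ is at most $1$;
\item if $|E|\ge k\,r(E)>0$, then $W\ne\emptyset$;
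\item $|E\setminus W|\le2k\,\Ex[r(E)-r(R')]$, where $R'$ contains each element independently with probability $1/(2k)$.
\end{enumerate}
\end{theorem}

Since $ak\ge2\ln k$ and $k\ge2$, we have
\begin{equation}\label{eq:par}
1/k\le a,\qquad 1-1/k\ge\exp(-a),\qquad \ln(2k)\le ak .
\end{equation}

\subsection{Choosing the flat}

Let $R$ contain each element independently with probability $1/k$. For $A\subseteq E$, let $\pi(A)>0$ be the probability that $R\cap A$ spans $A$, and define
\[
\Phi(A)=a\bigl(|A|-k\,r(A)\bigr)-\ln\pi(A).
\]
Thus $\Phi$ rewards sets that are dense and yet unlikely to be spanned. Let $W$ be a largest flat among those that maximize $\Phi$ over all flats, and put $N=M|W$. If $Q$ is a cut of $N$, then $W\setminus Q$ is a flat of $M$. The inequality $\Phi(W\setminus Q)\le\Phi(W)$ reads
\begin{equation}\label{eq:ext}
\pi(W\setminus Q)\ \ge\ k^{\rho(Q)/\eps}\exp(-a|Q|)\,\pi(W).
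\end{equation}

\begin{lemma}\label{lem:flat}
The flat $W$ satisfies items (1), (3), and (4) of Theorem~\ref{thm:count}.
\end{lemma}

\begin{proof}
Let $Q$ be a cut of $N$. If $R\cap(W\setminus Q)$ spans $W\setminus Q$ and $R$ contains a fixed base of $N.Q$, then $R\cap W$ spans $W$. Hence $\pi(W)\ge k^{-\rho(Q)}\pi(W\setminus Q)$. Together with~\eqref{eq:ext}, this gives $a|Q|\ge(1/\eps-1)\rho(Q)\ln k$, which is (1).

Under the hypothesis of (3), we have $\Phi(E)\ge0=\Phi(\emptyset)$, so $W\ne\emptyset$.

For (4), let $R''$ be an independent copy of $R'$, and note that $R'\cup R''$ has rate at most $1/k$. Put $Y=r(W)-r(R'\cap W)$. Given $R'$, some $Y$ elements complete $R'\cap W$ to a spanning set of $W$, and $R''$ contains them with probability $(2k)^{-Y}$. By Jensen's inequality, $\pi(W)\ge(2k)^{-\Ex Y}$, so $-\ln\pi(W)\le ak\,\Ex Y$ by~\eqref{eq:par}. Now $\Phi(W)\ge\Phi(E)\ge a(|E|-k\,r(E))$ gives
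\[
|E\setminus W|\le k\bigl(r(E)-r(W)+\Ex Y\bigr)=k\,\Ex[r(E)-r(R'\cap W)].
\]
Since $r(R'\cap W)\ge r(R')-|R'\setminus W|$, the right-hand side is at most $k\,\Ex[r(E)-r(R')]+|E\setminus W|/2$.
\end{proof}

For a nonempty set $J\subseteq W$, let $\mathcal Q(J)$ be the set of cuts $Q$ of $N$ such that $J$ is a base of $N.Q$.

\begin{lemma}\label{lem:anchor}
For every nonempty $J\subseteq W$, we have $\sum_{Q\in\mathcal Q(J)}\exp(-2a|Q|)\le k^{-|J|}$.
\end{lemma}

\begin{proof}
For $Q\in\mathcal Q(J)$, consider the event that $R\cap Q=J$ and $R\cap(W\setminus Q)$ spans $W\setminus Q$. On this event, $R\cap W$ spans $W$ and $\cl((R\cap W)\setminus J)=W\setminus Q$. So these events are pairwise disjoint, and their probabilities sum to at most $\pi(W)$. By~\eqref{eq:par}, \eqref{eq:ext}, and $\rho(Q)=|J|$, the event associated with $Q$ has probability at least
\[
k^{-|J|}\exp(-a|Q|)\,\pi(W\setminus Q)\ \ge\ k^{|J|}\exp(-2a|Q|)\,\pi(W).\qedhere
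\]
\end{proof}

\subsection{Exploring a connected cut}

With $J=\{e\}$, Lemma~\ref{lem:anchor} already counts the cocircuits through $e$. For a cut of larger rank, we do not know a base $J$ in advance. We discover the cut in layers, so that the base needed for each step lies in the layer found before it.

Call a sequence $(L_0,\ldots,L_m)$ of nonempty subsets of $W$, with $m\ge0$, an \emph{exploration} if, for every $i<m$, there are a nonempty $J\subseteq L_i$ and a cut $Q\in\mathcal Q(J)$ such that $L_{i+1}=Q\setminus L_i$.

\begin{lemma}\label{lem:layers}
If $S$ is a connected cut of $N$ and $e\in S$, then there is an exploration with $L_0=\{e\}$ whose sets partition $S$.
\end{lemma}

\begin{proof}
Suppose that $L_0,\ldots,L_i$ have been chosen. Put $S_i=S\setminus(L_0\cup\cdots\cup L_{i-1})$ and $N_i=N/(W\setminus S_i)$. This matroid may have loops, each of which is a component. We maintain that $L_i\subseteq S_i$ and that \emph{$L_i$ meets every component of $N_i$}. This holds for $i=0$ because $S$ is connected.

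If $L_i=S_i$, we stop. Otherwise, take ranks and closures in $N_i$. Let $J$ be a base of $L_i$, extend it by a disjoint set $K$ to a base of $N_i$, and put
\[
Q=S_i\setminus\cl(K),\qquad L_{i+1}=Q\setminus L_i .
\]
Suppose that a component $Z$ of $N_{i+1}=N_i/L_i$ misses $L_{i+1}$. Then $Z\subseteq\cl(K)$. Since $r(\cl(K)\cup L_i)=r(\cl(K))+r(L_i)$, submodularity gives $r(Z\cup L_i)=r(Z)+r(L_i)$. As $Z$ is a component of $N_i/L_i$, we also have
\[
\bigl(r(Z\cup L_i)-r(L_i)\bigr)+\bigl(r(S_i\setminus Z)-r(L_i)\bigr)=r(S_i)-r(L_i).
\]
Therefore $r(Z)+r(S_i\setminus Z)=r(S_i)$. So $Z$ is a union of components of $N_i$ that misses $L_i$, a contradiction.

Thus the property is maintained, and in particular $L_{i+1}\ne\emptyset$. The set $Q$ is a nonempty complement of a flat in a contraction of $N$, so it is a cut of $N$. Finally, $J$ is a base of $N.Q=N_i/\cl(K)$, and $|J|=\rho(Q)\ge1$.
\end{proof}

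\begin{proof}[Proof of Theorem~\ref{thm:count}]
By Lemma~\ref{lem:flat}, only (2) remains. Give an exploration the weight $\exp(-5a\sum_i|L_i|)$. Let $F_n(L)$ be the total weight of the explorations with $L_0=L$ and $m\le n$. We claim that $F_n(L)\le\exp(-2a|L|)$ for every nonempty $L$. This is clear for $n=0$. By induction, the inequality $|Q\setminus L|\ge|Q|-|L|$, and Lemma~\ref{lem:anchor}, we get
\begin{align*}
F_n(L)&\le\exp(-5a|L|)\Bigl(1+\sum_{\emptyset\ne J\subseteq L}\ \sum_{Q\in\mathcal Q(J)}\exp(-2a|Q\setminus L|)\Bigr)\\
&\le\exp(-3a|L|)\sum_{J\subseteq L}k^{-|J|}=\exp(-3a|L|)\,(1+1/k)^{|L|}\le\exp(-2a|L|).
\end{align*}
By Lemma~\ref{lem:layers}, each connected cut $S\ni e$ is the union of an exploration of weight $\exp(-5a|S|)$ that starts at $\{e\}$. So the sum in (2) is at most $F_{|W|}(\{e\})\le1$.
\end{proof}

The cycle in the introduction shows that passing to a flat is necessary. To see that the count $k^{O(\alpha)}$ cannot be improved, take the uniform matroid of rank $\alpha$ on $\alpha k$ elements, with $k\ge3$. Its only nonempty flat satisfying (1) is the whole ground set, and each element lies in $\binom{\alpha k-1}{\alpha-1}\ge k^{\alpha-1}$ cocircuits.

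\subsection{Certificates}

We now obtain result~\ref{S2} by repeated contraction.

\begin{theorem}\label{thm:cert}
Let $k\ge2$ and $0<\eps\le1/2$. Every loopless matroid of strength at least $k$ has a $\bigl((1-\eps)k,\ 5(\ln k)/(\eps k)\bigr)$-certificate.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:count} gives a nonempty flat $W_1$ of $M$. If $W_1\ne E$, then $M/W_1$ is loopless and has strength at least $k$, and we repeat the argument in it. This yields a partition $E=W_1\cup\cdots\cup W_t$ such that each minor $M_i=(M/(W_1\cup\cdots\cup W_{i-1}))|W_i$ satisfies items (1) and (2). Let $\mathcal S$ consist of the connected cuts of all the $M_i$. Then (C1) and (C2) hold.

Suppose that $|R\cap S|\ge p|S|$ for all $S\in\mathcal S$. By taking disjoint unions, the same holds for all cuts of each $M_i$, so $\sigma_{M_i}(R\cap W_i)\ge pk'$, where $k'=(1-\eps)k$. Let $r_i$ be the rank function of $M_i$, and let $A$ be a flat of $M$. The complement of the closure of $A\cap W_i$ in $M_i$ is empty or a cut of $M_i$, and it is disjoint from $A$. Hence
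\[
|R\setminus A|\ \ge\ pk'\sum_i\bigl(r_i(W_i)-r_i(A\cap W_i)\bigr)\ \ge\ pk'\bigl(r(E)-r(A)\bigr).
\]
The last step uses that $\sum_ir_i(W_i)=r(E)$, and that a union of independent sets, one from each $M_i$, is independent in $M$. This proves (C3).
\end{proof}

\section{Sampling under local constraints}\label{sec:sample}

We first add a certificate to an instance of the Local Lemma in Section~\ref{sec:lll}, and then construct sparsifiers in Section~\ref{sec:sparse}.

\subsection{A Local Lemma with connectivity}\label{sec:lll}

Let $(X_e)_{e\in E}$ and $\mathcal A$ be as in Section~\ref{sec:defs}. A \emph{sample of rate $p$} is a random set $R\subseteq E$ such that, for each $e$, the event $e\in R$ is determined by $X_e$ and has probability at least $p$. For instance, if the $X_e$ are uniform colors from $\{1,\ldots,q\}$, then each color class is a sample of rate $1/q$.

\begin{theorem}\label{thm:lll}
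Let $M_1,\ldots,M_q$ be loopless matroids on $E$ of strength at least $k\ge2$, and let $R_1,\ldots,R_q$ be samples of rate $p$. Let $0<\eps\le1/2$ and $0<\delta\le\eps^2p/8$. Suppose that
\begin{equation}\label{eq:slack}
\sum_{A\ni e}\Pr[A]\exp(2\delta|\vbl(A)|)\le\delta/2\qquad\text{for every }e\in E,
\end{equation}
and that
\begin{equation}\label{eq:rate}
pk\ \ge\ \max\bigl\{40\,\eps^{-3}\ln k,\ 16\,\eps^{-2}\ln(2q/\delta)\bigr\}.
\end{equation}
Then some outcome avoids all events of $\mathcal A$ and has $\sigma_{M_j}(R_j)\ge(1-2\eps)pk$ for every $j$.
\end{theorem}

\begin{proof}
Put $\beta=\eps^2p/8$. By Theorem~\ref{thm:cert} and the first bound in~\eqref{eq:rate}, each $M_j$ has a $((1-\eps)k,\beta)$-certificate $\mathcal S_j$. For $S\in\mathcal S_j$, let $B_{j,S}$ be the event $|R_j\cap S|<(1-\eps)p|S|$. By Chernoff's bound, $\Pr[B_{j,S}]\le\exp(-4\beta|S|)$. Since $\delta\le\beta$ and $|S|\ge k/2$, every $e$ satisfies
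\[
\sum_j\sum_{S\in\mathcal S_j,\,S\ni e}\Pr[B_{j,S}]\exp(2\delta|S|)\le\sum_j\sum_{S\in\mathcal S_j,\,S\ni e}\exp(-2\beta|S|)\le q\exp(-\beta k/2)\le\delta/2 .
\]
So Lemma~\ref{lem:lll} applies to $\mathcal A$ together with all the $B_{j,S}$. In an outcome that avoids them, (C3) gives $\sigma_{M_j}(R_j)\ge(1-\eps)^2pk$.
\end{proof}

Taking $\delta=\min\{\eps^2p,1/s\}/8$, and noting that $\eps^2p\ge1/k$ under the hypothesis below, we get result~\ref{A1}.

\begin{corollary}\label{cor:lll}
There is an absolute constant $C$ such that, in Theorem~\ref{thm:lll}, conditions~\eqref{eq:slack} and~\eqref{eq:rate} may be replaced by the following: each event has at most $s$ variables, $\sum_{A\ni e}\Pr[A]\le\min\{\eps^2p,1/s\}/24$ for every $e$, and $pk\ge C\eps^{-3}\ln(2kqs)$.
\end{corollary}

The dependence on $\ln s$ cannot be avoided. Let $(\ln k)/k\le p\le1/2$, take a path with $\lceil\exp(4pk)\rceil$ edges, and replace each edge by $k$ parallel edges. The graph has $s\le2\exp(5pk)$ edges. Keep each of them with probability $p$, and let the only bad event be that the sample is connected. Its probability is at most $\exp(-\exp(2pk))$. For fixed $\eps$ and large $k$, this satisfies the probability condition of the corollary, while the conclusion clearly fails.

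\subsection{Sparsifiers of linear size}\label{sec:sparse}

Here we need to preserve all cuts of the original matroid, so we do not contract. We treat each weight class separately. As in~\cite{BK}, the heavier elements support it with their weights scaled down, so that the errors form a geometric series.

\begin{lemma}\label{lem:halve}
Let $M$ be a loopless matroid of rank at most $r$ on $m$ elements with positive weights $w$, and let $k\ge2$. There are weights $w'\ge0$ that vanish on at least $m/2-O(rk\ln k)$ elements and satisfy $|w'(S)-w(S)|\le O\bigl(\sqrt{(\ln k)/k}\bigr)\,w(S)$ for every cut $S$.
\end{lemma}

\begin{proof}
For an integer $t$, let $U_t=\{e:2^t\le w_e<2^{t+1}\}$ and $E_t=\{e:w_e\ge2^t\}$. Put $c_d=\lceil(3/2)^d\rceil$. Whenever $U_t\ne\emptyset$, obtain $M_t$ from $M|E_t$ by replacing each element of $U_{t+d}$, for $d\ge0$, by $c_d$ parallel copies. The elements of $U_t$ are not duplicated. Let $W_t$ be the flat of $M_t$ given by Theorem~\ref{thm:count} with $\eps=1/2$, and put $H_t=W_t\cap U_t$.

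We first show that few elements lie outside $H=\bigcup_tH_t$. A maximum weight base $B$ of $M$ contains a base of every $E_t$. So the rank lost by a random subset of $M_t$ is at most the number of elements of $B\cap E_t$ none of whose copies is chosen. Summing item (4) over $t$, we get
\[
m-|H|\ \le\ 2k\,r\sum_{d\ge0}\exp\bigl(-c_d/(2k)\bigr)=O(rk\ln k).
\]

Next, put $\gamma=10(\ln k)/k$ and $\theta=\sqrt{8\gamma}$. Fix $t$, and choose independent uniform signs $\chi_e\in\{-1,1\}$ for $e\in H_t$. For each connected cut $S$ of $M_t|W_t$ that meets $H_t$, consider the bad event that the inequality
\begin{equation}\label{eq:disc}
\Bigl|\sum_{e\in S\cap H_t}\chi_ew_e\Bigr|\le\theta\,2^{t+1}|S|
\end{equation}
fails. By Hoeffding's inequality, it has probability at most $2\exp(-4\gamma|S|)$. Take $\delta=1/k\le\gamma$. By items (1) and (2), the sum in Lemma~\ref{lem:lll} is at most
\[
2\sum_{S\ni e}\exp(-2\gamma|S|)\le2\exp(-\gamma k/2)=2k^{-5}\le\delta .
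\]
So we can fix signs for which~\eqref{eq:disc} holds for all connected cuts of $M_t|W_t$, and hence for all its cuts.

Do this for every $t$. After possibly reversing all signs, at least half of them are negative. Put $w'_e=(1+\chi_e)w_e$ for $e\in H$, and $w'_e=w_e$ otherwise. Let $S$ be a cut of $M$, and let $S_t$ be the set of copies in $M_t$ of the elements of $S\cap E_t$. Then $S_t\cap W_t$ is empty or a cut of $M_t|W_t$. Therefore
\[
|w'(S)-w(S)|\le\theta\sum_t2^{t+1}|S_t|\le\theta\sum_{e\in S}2w_e\sum_{d\ge0}2^{-d}c_d\le12\,\theta\,w(S).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sparse}
Let $M$ be a matroid of rank $r$ with weights $w\ge0$, and let $0<\eps\le1/2$. There are weights $w'\ge0$, supported on $O(r\eps^{-2}\ln^2(1/\eps))$ elements of the support of $w$, such that $(1-\eps)w(S)\le w'(S)\le(1+\eps)w(S)$ for every cut $S$.
\end{theorem}

\begin{proof}
Delete the loops, and put $K^*=C\eps^{-2}\ln^2(1/\eps)$ for a large constant $C$. While the current support has $Kr$ elements with $K>K^*$, apply Lemma~\ref{lem:halve} to the restriction of $M$ to the support, with $k=cK/\ln K$ for a small absolute constant $c$. This removes at least a quarter of the support, and it changes the weight of each cut by a factor $1\pm O(K^{-1/2}\ln K)$. The values of $K$ decrease geometrically, so these errors sum to $O((K^*)^{-1/2}\ln K^*)$. This is at most $\eps/2$ when $C$ is large.
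\end{proof}

The support of a nonzero word of a linear code is a cut of the matroid formed by the columns of a generator matrix. This gives the following.

\begin{corollary}
Let $0<\eps\le1/2$. Every linear code of dimension $r$, over any field, has a nonnegative weighting of $O(r\eps^{-2}\ln^2(1/\eps))$ coordinates that preserves the Hamming weight of every codeword up to a factor $1\pm\eps$.
\end{corollary}

\section{Polynomial algorithms for graphs}\label{sec:graphs}

We do not know how to maximize $\Phi$ efficiently. For graphs, we use instead a condition that can be tested, namely that all effective resistances are small. Edges are unit resistors unless stated otherwise. We use the following standard facts~\cite{LP}:
\begin{itemize}
\item Effective resistance is a metric, and it does not increase when edges are added.
\item If a function differs by $1$ at two vertices at resistance $x$, then its energy (the sum of its squared differences along the edges) is at least $1/x$.
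\item Adding an edge of conductance $c$ between two vertices at resistance $x$ multiplies the weighted number $\tau$ of spanning trees by $1+cx$.
\item In a connected network on $n$ vertices, the sum over the edges of conductance times effective resistance is $n-1$ (Foster's theorem).
\end{itemize}

\subsection{Computing a certificate}

The first lemma is a finite, quantitative counterpart of the transience theorem in~\cite{EST}.

\begin{lemma}\label{lem:bonds}
Let $H$ be a connected graph in which any two vertices are at resistance at most $1/\kappa$, and put $\gamma=(4\ln(\kappa+6)+10)/\kappa$. For every edge $e$, the sum of $\exp(-\gamma|S|)$ over the bonds $S\ni e$ is at most $1$.
\end{lemma}

\begin{proof}
Let $S\ni e$ be a bond with $t$ edges, and let $H'=H-(S\setminus\{e\})$, which is connected. The spanning trees of $H'$ are the spanning trees of $H$ that contain $e$ and in which $e$ has fundamental cut $S$. These sets of trees are disjoint for different $S$. So it suffices to prove that $\tau(H)\le\exp(\gamma t)\,\tau(H')$.

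Choose vertices $v_1,v_2,\ldots$ as follows, starting with any $v_1$. Call a vertex \emph{covered} if its resistance in $H'$ to some chosen vertex is at most $4/\kappa$. While there is an uncovered vertex, choose one that is adjacent in $H'$ to a covered vertex. Let $v_1,\ldots,v_n$ be the resulting vertices. Their pairwise resistances in $H'$ exceed $4/\kappa$, and each $v_i$ with $i\ge2$ is within $1+4/\kappa$ of an earlier one.

We claim that $n-1\le4t/\kappa$, and we may assume that $n\ge2$. Let $\varphi_i$ be $1$ at $v_i$, be $0$ at the other chosen vertices, and be harmonic in $H'$ elsewhere. Eliminating the unchosen vertices by a Schur complement gives a network on $v_1,\ldots,v_n$ with the same resistances and with some conductances $c_{ij}\ge0$. The energy of $\varphi_i$ in $H'$ is $\sum_{j\ne i}c_{ij}$. By Foster's theorem, $\sum_{i<j}c_{ij}\le n\kappa/4$, so these energies sum to at most $n\kappa/2$. At every vertex, the values of $\varphi_1,\ldots,\varphi_n$ form a probability vector. So restoring an edge of $S$ adds at most $2$ to the sum of the energies. In $H$, each $\varphi_i$ has energy at least $\kappa$. Thus $n\kappa\le n\kappa/2+2t$, which proves the claim.

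Now add to $H'$ an edge $v_iv_1$ of conductance $\kappa$, for $i=2,\ldots,n$ in this order. When it is added, its ends are at resistance at most $1+5/\kappa$, so $\tau$ grows by a factor of at most $\kappa+6$. Afterwards, all resistances are at most $10/\kappa$. Restoring the edges of $S$ therefore multiplies $\tau$ by at most $\exp(10t/\kappa)$. The final network contains $H$, so $\tau(H)\le(\kappa+6)^{4t/\kappa}\exp(10t/\kappa)\,\tau(H')$.
\end{proof}

The next lemma combines a concave density condition, in the spirit of~\cite{KSz}, with the level set argument of~\cite{AALO}. We give the proof because we need the strength to be nearly preserved.

\begin{lemma}\label{lem:cluster}
Let $k\ge2$ and $0<\eps\le1/2$ be rational. Given a graph with $n\ge2$ vertices and at least $k(n-1)$ edges, one can find in polynomial time an induced subgraph with at least two vertices, strength at least $(1-\eps)k$, and all resistances at most $288/(\eps^2k)$.
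\end{lemma}

\begin{proof}
Let $m(X)$ be the number of edges inside $X$ divided by $k$. Call $X$ \emph{dense} if $|X|\ge2$ and $m(X)+\eps\,m(X)^{2/3}\ge|X|-1$. The whole vertex set is dense.

Suppose that a dense set $U$ is partitioned into parts $X_1,\ldots,X_h$, with $h\ge2$, none of which is dense. Let $kd$ be the number of crossing edges, and put $m_i=m(X_i)$. Each part satisfies $m_i+\eps m_i^{2/3}\le|X_i|-1$. Subtracting these from the inequality for $U$, and using the subadditivity of $x^{2/3}$, we get
\[
d+\eps d^{2/3}\ \ge\ h-1+\eps\Bigl(\sum_im_i^{2/3}-\bigl(\textstyle\sum_im_i\bigr)^{2/3}\Bigr)\ \ge\ h-1 .
\]
Hence $d\ge(1-\eps)(h-1)\ge1/2$, and so $d^{2/3}\le2d$. If $h=2$ and $\mu=\min\{m_1,m_2\}$, then the term in large parentheses is at least $(2-2^{2/3})\mu^{2/3}\ge0.4\,\mu^{2/3}$. In that case,
\begin{equation}\label{eq:iso}
d\ge\eps\,(1+\mu^{2/3})/5 .
\end{equation}

The algorithm maintains a dense set $U$. It computes a partition that attains the strength of the subgraph induced by $U$. If this subgraph is connected, it also computes, for every two vertices $x,y$, the potential $\varphi$ of a unit current from $x$ to $y$, and all nontrivial bipartitions $\{\varphi>z\},\{\varphi\le z\}$. If any of these partitions has a dense part, it replaces $U$ by that part and repeats.

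When the algorithm stops, the strength is at least $(1-\eps)k$, and all these bipartitions satisfy~\eqref{eq:iso}. Fix $x,y$ and the corresponding $\varphi$. View each edge as a segment of length $1/k$ on which $\varphi$ is linear, and let $v(z)$ be the total length on which $\varphi>z$. Let $z\in(\varphi(y),\varphi(x))$ be different from the values at the vertices, and let $d=d(z)$ and $\mu$ refer to its bipartition. The potential differences on the $kd$ crossing edges sum to $1$. By the Cauchy--Schwarz inequality, their reciprocals sum to at least $(kd)^2$, that is, $-v'(z)\ge kd^2$.

Put $\bar v=\min\{v,m(U)-v\}$. Then $\bar v\le\mu+d$, so~\eqref{eq:iso} gives $1+\bar v^{2/3}\le5d/\eps+2d\le6d/\eps$. As $v$ is nonincreasing, the resistance between $x$ and $y$ is
\[
\int_{\varphi(y)}^{\varphi(x)}\mathrm dz\ \le\ \int_{\varphi(y)}^{\varphi(x)}\frac{-v'(z)}{k\,d(z)^2}\,\mathrm dz\ \le\ \frac{72}{\eps^2k}\int_0^\infty\frac{\mathrm dv}{(1+v^{2/3})^2}\ \le\ \frac{288}{\eps^2k}.\qedhere
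\]
\end{proof}

We can now prove result~\ref{A3}.

\begin{theorem}\label{thm:alg}
There is an absolute constant $C_0$ such that the following holds. In Theorem~\ref{thm:lll}, let the parameters be rational, let the $M_j$ be the graphic matroids of given connected graphs, and replace~\eqref{eq:rate} by $pk\ge C_0\,\eps^{-4}\ln(2kq/\delta)$. Suppose that, in polynomial time, one can sample the variables, compute the $R_j$, and find an event of $\mathcal A$ that holds whenever there is one. Then the required outcome can be found in expected polynomial time.
\end{theorem}

\begin{proof}
In each graph, repeatedly find a subgraph by Lemma~\ref{lem:cluster} and contract it, until one vertex remains. Call these subgraphs \emph{pieces}, and let $\mathcal S_j$ be the set of all bonds of the pieces of the $j$-th graph. We do not list this family. It satisfies (C1) with $k'=(1-\eps)k$. By Lemma~\ref{lem:bonds}, it satisfies (C2) with $\gamma=O(\eps^{-2}k^{-1}\ln k)$, which is at most $\eps^2p/8$ when $C_0$ is large. So Lemma~\ref{lem:lll} applies to $\mathcal A$ and the events $B_{j,S}$, exactly as in the proof of Theorem~\ref{thm:lll}.

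Put $p'=(1-\eps)p$. If an event of $\mathcal A$ holds, resample it. Otherwise, compute the strength of the spanning subgraph that $R_j$ forms in each piece of the $j$-th graph. If all these values are at least $p'k'$, then the last paragraph of the proof of Theorem~\ref{thm:cert} gives $\sigma_{M_j}(R_j)\ge p'k'$, and we stop.

If not, we obtain a partition $X_1,\ldots,X_h$ of a piece whose set $Z$ of crossing edges has $|R_j\cap Z|<p'k'(h-1)\le p'|Z|$. The sets $\partial X_i$ cover each edge of $Z$ exactly twice. After partitioning them into bonds, we find a bond $S$ with $|R_j\cap S|<p'|S|$, and we resample $B_{j,S}$. Each round takes polynomial time, and the expected number of resamplings is at most $|E|$.
\end{proof}

\subsection{Dependency constrained spanning trees}

Since Theorem~\ref{thm:alg} loses only a factor $1-2\eps$ in strength, it can be iterated. This removes the logarithm in the following application, which is result~\ref{A4}.

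\begin{theorem}\label{thm:gdcst}
There is an absolute constant $C$ such that the following holds. Let $G$ be the union of $k\ge1$ edge-disjoint spanning trees, and let $D$ have all in- and out-degrees at most $\Delta$, where $\Delta\ge1$. Suppose that every edge has $u(e)+1\ge C\Delta/k$, and that every edge with $\ell(e)>0$ has $|\dep(e)|\ge\Delta/2$ and $\ell(e)\le\Delta/(Ck)$. Then \texttt{G-DCST}$(G,D,\ell,u)$ has a solution, which can be found in expected polynomial time.
\end{theorem}

\begin{proof}
Choose integer constants $1\ll K\ll K'\ll C$, and put $\lambda=\Delta/k$. Every subgraph of $G$ has a vertex of degree less than $2k$, so we can fix an acyclic orientation of $G$ with out-degrees at most $2k$. Put $k_i=k/2^i$, $\Delta_i=\Delta/2^i$, and $y_i=\min\{k_i,\Delta_i\}$.

We construct sets $E(G)=E_0\supseteq E_1\supseteq\cdots$. At step $i$, we monitor the set of edges leaving each vertex, at \emph{scale} $n=k_i$, and the in- and out-neighborhoods in $D$ of each edge of $E_i$, at scale $n=\Delta_i$. For a number $\xi_i\le1/4$, with $\xi_0=0$, we maintain that the spanning subgraph formed by $E_i$ has strength at least $(1-\xi_i)k_i$, and that every monitored set $Z$ satisfies
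\[
\bigl|\,|Z\cap E_i|-2^{-i}|Z|\,\bigr|\le\xi_i\,n .
\]
In particular, $|Z\cap E_i|\le3n$, and each edge of $E_i$ lies in one monitored set of the first kind and in at most $3\Delta_i$ of the second kind.

While $y_i\ge K$, keep each edge of $E_i$ with probability $p=1/2$, and put $\eps=1/\lceil y_i^{1/5}\rceil$ and $\delta=\eps^2/100$. For a monitored set $Z$, the bad event is that the number of its kept edges differs from $|Z\cap E_i|/2$ by more than $\eps n$. By Hoeffding's inequality, this event contributes at most $2\exp(-2\eps^2n/3+6\delta n)\le2\exp(-\eps^2n/2)$ to~\eqref{eq:slack}. Since $n\ge y_i$, we have $\eps^2n\ge n^{3/5}/4$. So~\eqref{eq:slack} holds when $K$ is large. The condition on the rate in Theorem~\ref{thm:alg} holds as well, because $\eps^{-4}\le16\,k_i^{4/5}$. We obtain $E_{i+1}$, with $\xi_{i+1}=\xi_i+2\eps$. These increments sum to $O(K^{-1/5})\le1/4$.

Now let $i$ be the first index with $y_i<K$.

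If $k_i\ge K'$, then $\Delta_i<K$ and $\lambda<1$, so $\ell=0$. Apply Theorem~\ref{thm:alg} once more, with $\eps=1/4$, $p=1/(10^4K)$, and $\delta=p/128$. The bad events say that both ends of an arc of $D$ inside $E_i$ are kept. Condition~\eqref{eq:slack} holds because $3Kp^2\exp(4\delta)\le\delta/2$, and the rate is sufficient because $K'$ is large. We get a connected spanning subgraph with no dependencies among its edges, and any of its spanning trees is a solution.

If $k_i<K'$, then each edge of $E_i$ has at most $2\Delta_i<2K'\lambda\le u(e)+1$ in-neighbors in $E_i$. So every spanning tree inside $E_i$ meets the upper bounds, and we are done if $\ell=0$. Otherwise $\lambda\ge C$. Let each vertex independently choose at most one outgoing edge in $E_i$, each with probability $1/(3k_i)$. The chosen edges form a forest $F$, since the orientation is acyclic. If $e\in E_i$ has $\ell(e)>0$, then $|\dep(e)\cap E_i|\ge\Delta_i/4$, so $|\dep(e)\cap F|$ has mean at least $\lambda/12$. It is smaller than $\lambda/24$ with probability at most $\exp(-\lambda/96)$. Each such event involves at most $2\Delta_i$ vertices, and each vertex is involved in at most $6k_i\Delta_i$ events. As $\lambda\le\Delta_i\le K'\lambda$ and $C$ is large, Lemma~\ref{lem:lll} applies with $\delta=1/\Delta_i$. We extend the resulting forest to a spanning tree inside $E_i$, and this tree is a solution.
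\end{proof}

When $\ell=0$, the theorem applies to every $2k$-edge-connected graph, since such a graph contains $k$ edge-disjoint spanning trees. The condition on $u$ is optimal up to the constant. Indeed, take a path with $u+2$ edges, replace each by $k$ parallel edges, and let $D$ be complete. Then $\Delta<(u+2)k$, and there is no solution.

\section{Conclusion}\label{sec:concl}

We have shown that, in a matroid of strength $k$, spanning follows from a family of counting constraints whose local density is bounded independently of the matroid. For graphs, a violated constraint can be found in polynomial time whenever the sample has too little strength. Our proof for general matroids does not give this.

\begin{question}
Can the outcome in Theorem~\ref{thm:lll} and the sparsifier in Theorem~\ref{thm:sparse} be found in polynomial time, given an independence oracle?
\end{question}

One of the two logarithms in Theorem~\ref{thm:sparse} comes from the count $k^{O(\alpha)}$, which is tight. Removing it would require a different argument.

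\begin{question}
Does every weighted matroid of rank $r$ have a $(1\pm\eps)$-sparsifier of size $O(r\eps^{-2})$?
\end{question}

Finally, Viana et al.~\cite{VCSS} ask whether their model can express global conditions such as a bound on the diameter. We have treated only the global condition that is already part of the model, and there is a natural analogue of their question for certificates.

\begin{question}
Which other global properties of a spanning subgraph, such as small diameter or thinness, follow in highly connected graphs from constraints that satisfy (C1) and (C2)?
\end{question}

\begin{thebibliography}{99}\small

\bibitem{AB} R.~Aharoni and E.~Berger. The intersection of a matroid and a simplicial complex. \emph{Trans. Amer. Math. Soc.}, 358, 2006.

\bibitem{AALO} V.~L. Alev, N.~Anari, L.~C. Lau, and S.~Oveis Gharan. Graph clustering using effective resistance. In \emph{Proc. ITCS}, 2018.

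\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.

\bibitem{BK} A.~A. Bencz\'ur and D.~R. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. \emph{SIAM J. Comput.}, 44, 2015.

\bibitem{CVZ} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348, 2009.

\bibitem{CX} Y.~Cong and C.~Xu. Sharp bounds on the number of small cuts. arXiv:2609.10255, 2026.

\bibitem{Cu} W.~H. Cunningham. Optimal attack and reinforcement of a network. \emph{J. ACM}, 32, 1985.

\bibitem{EST} P.~Easo, F.~Severo, and V.~Tassion. Counting minimal cutsets and $p_c<1$. \emph{Forum Math. Pi}, 2025.

\bibitem{Ed} J.~Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. \emph{J. Res. Nat. Bur. Standards}, 69B, 1965.

\bibitem{EL} P.~Erd\H{o}s and L.~Lov\'asz. Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets}, 1975.

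\bibitem{HV} N.~Harvey and J.~Vondr\'ak. An algorithmic proof of the Lov\'asz Local Lemma via resampling oracles. arXiv:1504.02044, 2015.

\bibitem{K98} D.~R. Karger. Random sampling and greedy sparsification for matroid optimization problems. \emph{Math. Program.}, 82, 1998.

\bibitem{K99} D.~R. Karger. Random sampling in cut, flow, and network design problems. \emph{Math. Oper. Res.}, 24, 1999.

\bibitem{KS} D.~R. Karger and C.~Stein. A new approach to the minimum cut problem. \emph{J. ACM}, 43, 1996.

\bibitem{KPS} S.~Khanna, A.~Putterman, and M.~Sudan. Code sparsification and its applications. In \emph{Proc. SODA}, 2024.

\bibitem{KLS} T.~Kir\'aly, L.~C. Lau, and M.~Singh. Degree bounded matroids and submodular flows. In \emph{Proc. IPCO}, 2008.

\bibitem{KSz} J.~Koml\'os and E.~Szemer\'edi. Topological cliques in graphs. \emph{Combin. Probab. Comput.}, 3, 1994.

\bibitem{LMS} L.~Lu, A.~Mohr, and L.~Sz\'ekely. Quest for negative dependency graphs. In \emph{Recent Advances in Harmonic Analysis and Applications}. Springer, 2013.

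\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{MT} R.~A. Moser and G.~Tardos. A constructive proof of the general Lov\'asz Local Lemma. \emph{J. ACM}, 57, 2010.

\bibitem{thin} OpenAI. The strong thin tree conjecture. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{Ox} J.~Oxley. \emph{Matroid Theory}. Oxford University Press, 2nd edition, 2011.

\bibitem{Q} K.~Quanrud. Quotient sparsification for submodular functions. In \emph{Proc. SODA}, 2024.

\bibitem{VCSS} L.~A. do Carmo Viana, M.~Camp\^elo, I.~Sau, and A.~Silva. A unifying model for locally constrained spanning tree problems. \emph{J. Comb. Optim.}, 42(1):125--150, 2021.

\end{thebibliography}

\end{document}
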